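\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Piv}{\operatorname{Piv}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{A Second Random Oracle Speeds Up the Learning of Monotone DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of learning a monotone DNF formula of polynomial size with respect to the uniform distribution on $\{0,1\}^n$. From uniform random examples, the best known running time is $n^{O(\log n)}$. We show that time $n^{O((\log n)^{1/3}\log\log n)}$ suffices if the learner also receives examples from one fixed sparse distribution, in which all bits are independently $1$ with the same small probability~$q$. The cube root is optimal for statistical query algorithms. More precisely, for every $q=2^{-R}\le 1/4$, the statistical query complexity with the two oracles is $n^{\rho}$, where $\rho=\min\{\log n,\,R+(\log n)/R^2\}$ up to powers of $\log\log n$. The algorithm rests on a combinatorial description of the biased Fourier coefficients of a monotone DNF. The lower bound rests on a monotone DNF whose spectrum has a long gap at two biases simultaneously.
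\end{abstract}

\section{Introduction}

\subsection{Motivation}

A {\em monotone DNF} is an OR of ANDs of unnegated variables. Valiant~\cite{Val84} showed that such formulas are learnable in polynomial time if the learner may choose the points to be labeled. If it only sees uniform random examples, the best known running time for formulas of polynomial size is still the $n^{O(\log n)}$ of Verbeurgt~\cite{Ver90}, which comes from trying all terms of logarithmic length.

Arpe and Mossel~\cite{AM} proposed a way around such barriers that keeps the learner passive and the examples independent. Their learner has several example oracles. Each oracle draws all bits independently with a common bias, and the biases differ between oracles. They proved that this makes juntas efficiently learnable, and they asked what can be done for DNF formulas.

We study this question for monotone DNF and two oracles. One oracle is uniform, and the error is measured with respect to it. The other produces sparse inputs. Both distributions are fixed before the target is chosen, and both treat all coordinates alike. A sparse positive example has few irrelevant ones, so it says more about the term that it satisfies. On the other hand, sparse examples are rarely positive. We determine how these two effects trade off.

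\subsection{Our Results}

Let $\mu_p$ be the distribution on $\{0,1\}^n$ in which every bit is independently $1$ with probability $p$. We call $p$ the {\em density}; it corresponds to the bias $2p-1$ of~\cite{AM}. Logarithms are binary.

\begin{theorem}\label{thm:upper}
Let $R\ge2$, $q=2^{-R}$, and $L=\lceil\log(4ns/\eps)\rceil$. Given $q$ and examples from $\mu_{1/2}$ and $\mu_q$, every monotone DNF with at most $s$ terms can be learned to error $\eps$ under $\mu_{1/2}$, with confidence $1-\delta$, in time
\[2^{O(RL+L^2\log^3L/R^2)}\cdot\log(2/\delta)\;.\]
The algorithm uses only statistical queries, and its hypothesis is a monotone DNF.
\end{theorem}

For $s,1/\eps\le n^{O(1)}$ and $R=\lceil L^{1/3}\log L\rceil$, the running time is $n^{O((\log n)^{1/3}\log\log n)}$. Our second result shows that both summands in the exponent are necessary. The {\em cost} of a statistical query (SQ) algorithm is the larger of its number of queries and the inverse of its tolerance.

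\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $R\ge2$. Let $q=2^{-R}$ and
\[\rho=\min\Bigl\{\log n,\ R+\frac{\log n}{R^2}\Bigr\}\;.\]
Suppose that an SQ algorithm with access to $\mu_{1/2}$ and $\mu_q$ learns all $n$-term monotone DNFs on $n$ variables to error $1/5$ under $\mu_{1/2}$, with probability at least $1/2$. Then its cost is at least $n^{c\rho/(\log\log n)^2}$.
\end{theorem}

Theorem~\ref{thm:upper} and exhaustive search give the upper bound $n^{O(\rho(\log\log n)^3)}$ for the same problem. So the exponent is determined, up to powers of $\log\log n$, for every $q\le1/4$. In particular, a second oracle of constant density $q\le 1/4$ is of almost no use, and neither is one of density $1/n$. The best choice lies between these extremes.

\begin{corollary}
For the best choice of $q\le1/4$, the SQ complexity of learning $n$-term monotone DNF to error $1/5$ under the uniform distribution, with access to $\mu_{1/2}$ and $\mu_q$, is $n^{(\log n)^{1/3+o(1)}}$.
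\end{corollary}

The lower bound is unconditional, but it applies only to SQ algorithms. The model of~\cite{AM} asks for small error under every oracle; we return to this requirement in Section~\ref{sec:both}.

\subsection{Our Methods}

We identify $x\in\{0,1\}^n$ with the set of its ones, and a term with its set of variables. Define the rescaled Fourier coefficients
\[a_S(F)=\E_{x\sim\mu_q}\Bigl[F(x)\prod_{i\in S}\frac{x_i-q}{1-q}\Bigr]\;.\]
By the generalized Russo formula~\cite[Proposition~1]{AM}, they are multiples of the mixed derivatives of the expectation of $F$. For monotone $F$, the first derivatives count pivotal variables. Higher derivatives have both signs and may cancel. Our main tool bounds this cancellation when $q$ is small.

\begin{theorem}\label{thm:structure}
Let $F$ be a monotone DNF with at most $s$ terms, each of size at most $w$. For every $x$ with $F(x)=1$, let $A=A(x)\subseteq x$ be a term of $F$. Then for all $q\in(0,1)$ and all integers $d,\ell\ge1$,
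\[\sum_{|S|=\ell}\Bigl|a_S(F)-\Pr\nolimits_q[F=1,\,S\subseteq A]\Bigr|\le\sum_{j=1}^{\ell}(4d)^j\,\E_q\Bigl[F\cdot\binom{|A|}{\ell-j}\Bigr]+(5w)^\ell\bigl(s^2q^{d/2}+w\sqrt q\bigr)\E_q[F]\;.\]
\end{theorem}

In the following outline we ignore factors of $\log L$. Take $d\approx L/R$, and suppose that the terms have length about $L$. Then for $\ell$ up to about $R$, level $\ell$ of the spectrum is nearly proportional to the distribution of a random $\ell$-subset of a satisfied term. A term has entropy at most $L$. Hence, given a few of its elements, the next one is confined to a list of size about $2^{L/R}$. We try all $d$-subsets of these lists, which costs $2^{L^2/R^2}$. Once $d$ variables of a likely term are set to $1$, positive examples become much more frequent, and the learner can verify this. Short terms, and the terms that have already been learned, are handled with the uniform oracle and the sunflower lemma.

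The lower bound shows that above level $R$, cancellation can be essentially complete. We construct a small monotone DNF $g$ such that, up to degree $D\approx L/R$, the function $1-g$ is indistinguishable from the exponential of a polynomial of degree $\ell\approx R$. This holds at both densities, with superpolynomial accuracy. We then place copies of $g$ on the blocks of a hidden design of strength $\ell$ with $N\approx2^{L/R}$ points. The polynomials add up to a function that does not depend on the design. What remains has high degree and costs $N^{\Omega(D)}$ to detect.

\subsection{Related Work}

Under the uniform distribution, Servedio~\cite{Ser04} learns monotone DNFs with $2^{O(\sqrt{\log n})}$ terms in polynomial time, and Feldman~\cite{Fel12} learns $s$ terms in time polynomial in $n$ and $(s\log(s/\eps))^{\log(s/\eps)}$. Random monotone DNFs are learnable in polynomial time~\cite{JLSW11}. Feldman, Lee, and Servedio~\cite{FLS11} proved superpolynomial SQ lower bounds for monotone formulas of depth three. Foroughmand-Araabi and Goliaei~\cite{FG26} recently proved one for monotone DNF. These bounds concern the uniform oracle alone, and Theorem~\ref{thm:upper} shows that a second oracle changes the problem.

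Arbitrary DNFs are learnable in polynomial time from random walks~\cite{BMOS05}, from product distributions chosen by the learner~\cite{BF02}, and under product distributions whose $n$ biases are independently perturbed after the target is fixed~\cite{KST09}. These models supply either correlated examples or biases that vary between coordinates. By Theorem~\ref{thm:lower}, no polynomial SQ bound holds in ours. Kalai, Samorodnitsky, and Teng~\cite{KST09} also learn decision trees of logarithmic depth under a symmetric distribution. Training on a distribution other than the test distribution is studied in general by Medvedev et al.~\cite{MAC26}.

We borrow several techniques. Replacing sunflowers by their kernels goes back to Razborov~\cite{Raz85}; we use the robust version of Rossman~\cite{Ros14}, as in DNF sparsification~\cite{GMR13}. The two-round exposure in Lemma~\ref{lem:rigid} is inspired by proofs of the spread lemma~\cite{ALWZ21,MNSZ22}. Lemma~\ref{lem:hit} is an analogue of Mansour's bound on the Fourier levels of a DNF~\cite{Man95}. The lower bound uses Talagrand's random DNFs~\cite{Tal96}, the polynomial designs of Nisan and Wigderson~\cite{NW94}, and the familiar principle that matching moments defeats statistical queries (see, e.g.,~\cite{DKS17}).

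\subsection{Organization of this Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:structure} proves Theorem~\ref{thm:structure}. Sections~\ref{sec:enough} and~\ref{sec:lists} prove Theorem~\ref{thm:upper}. Sections~\ref{sec:gap} and~\ref{sec:hide} prove Theorem~\ref{thm:lower} and can be read independently of Sections~\ref{sec:structure}--\ref{sec:lists}. Section~\ref{sec:open} contains a further result and open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}

We write $\E_p$ and $\Pr_p$ for expectation and probability over $x\sim\mu_p$, and $x^S=\prod_{i\in S}x_i$. Boolean functions take values in $\{0,1\}$. Thus a monotone DNF with family of terms $\A$ is $\bigvee_{A\in\A}x^A$. A term is {\em minimal} if it properly contains no other term. If $F(x)=1$, then $\Piv(x)$ denotes the intersection of all terms contained in $x$. Equivalently, it is the set of all $i\in x$ with $F(x\setminus\{i\})=0$.

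A set $U$ is an {\em $\eta$-implicant} of $F$ if $\Pr_{1/2}[F(x\cup U)=0]\le\eta$.

\subsection{Learning Theory}

A {\em statistical query}~\cite{Kea98} consists of a density $p\in\{1/2,q\}$ and a function $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. The oracle returns $\E_p[\phi(x,f(x))]$ up to an additive error of at most the tolerance $\tau$, where $f$ is the target. The learner has to succeed for all such answers. By the Hoeffding bound, $t$ queries can be answered with confidence $1-\delta$ from $O(t\tau^{-2}\log(2t/\delta))$ examples. It therefore suffices to give a deterministic SQ algorithm.

By {\em exhaustive search} we mean the following algorithm, with $L$ as in Theorem~\ref{thm:upper}. For every $U$ with $|U|\le L$, it estimates $\Pr_{1/2}[U\subseteq x,\,f(x)=0]$ within $2^{-3L^2}$, and it keeps $U$ as a term if the estimate is at most $2^{-3L^2}$. All terms of $f$ of size at most $L$ are kept. The error is at most $s2^{-L}+(n+1)^L2^{1-3L^2}\le\eps$, and the time is $2^{O(L^2)}$.

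\subsection{Fourier Coefficients and Derivatives}

Let $\|F\|_{2,p}=\E_p[F^2]^{1/2}$. The functions $\chi_S=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$ are an orthonormal basis of $L^2(\mu_p)$, and $\hat F(S)=\E_p[F\chi_S]$. Let $\partial_iF(x)=F(x\cup\{i\})-F(x\setminus\{i\})$ and $\partial_S=\prod_{i\in S}\partial_i$. Applying $\E_q[F\cdot(x_i-q)]=q(1-q)\E_q[\partial_iF]$ to each $i\in S$ gives the form of the generalized Russo formula that we need:
\begin{equation}\label{eq:russo}
a_S(F)=q^{|S|}\,\E_q[\partial_SF]=\E_q[x^S\,\partial_SF(x)]\;.
\end{equation}
For $q\le1/2$ we also have $|a_S(F)|\le\E_q|F|$.

\subsection{Sunflowers}

\begin{fact}[Robust sunflower lemma~\cite{Ros14}; see also~\cite{ALWZ21}]\label{fact:sun}
There is an absolute constant $c_0$ such that for $j\ge1$ and $0<\eta\le1/2$, every family of more than $(c_0\,j\log(1/\eta))^j$ sets of size $j$ has a subfamily $\mathcal S$ of at least two sets whose intersection is an $\eta$-implicant of $\bigvee_{S\in\mathcal S}x^S$.
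\end{fact}

We use this with $j\le7L$ and $\log(1/\eta)\le L^2+1$ for large $L$. The bound is then at most $L^{4j}$.

\begin{lemma}\label{lem:few}
Let $L$ be large and $2^{-L^2}\le\eta\le1/2$. Let $H_1,H_2,\ldots$ be distinct sets of size at most $7L$ such that no proper subset of $H_i$ is an $\eta$-implicant of $\bigvee_{i'<i}x^{H_{i'}}$. Then for every $j$, at most $L^{4j}$ of the sets have size~$j$.
\end{lemma}
\begin{proof}
Otherwise $j\ge1$, and Fact~\ref{fact:sun} with $\eta/2$ gives a subfamily $\mathcal S$ with intersection $Y$. Let $H_i$ be its last member, so $Y\subsetneq H_i$. The events ``$H_i\not\subseteq x\cup Y$'' and ``no other member of $\mathcal S$ lies in $x\cup Y$'' are decreasing. The first has probability at least $1/2$, and their intersection has probability at most $\eta/2$. By the Harris inequality, the second has probability at most $\eta$. This contradicts the assumption on $H_i$.
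\end{proof}

\section{Sparse Fourier Coefficients Count Subsets of Terms}\label{sec:structure}

In this section we prove Theorem~\ref{thm:structure}. For $x$ with $F(x)=1$, let $J(x)$ be the maximum of $|A'\setminus\Piv(x)|$ over all terms $A'\subseteq x$. The first lemma says that in a sparse positive example, almost all of a satisfied term is pivotal. Its bound is relative to $\Pr_q[F=1]$, however small this probability is.

\begin{lemma}\label{lem:rigid}
$\Pr_q[F=1,\ J>d]\le(s^2q^{d/2}+w\sqrt q)\Pr_q[F=1]$.
\end{lemma}
\begin{proof}
Let $m$ be the least size of a term, so $\Pr_q[F=1]\ge q^m$. Generate $x$ as $y\cap y'$, where $y,y'\sim\mu_{\sqrt q}$ are independent. If $F(y)=1$, let $B(y)$ be the first term contained in $y$. We consider two bad events.

The first is that some term $A'\subseteq x$ has $|A'\setminus B(y)|>d$. Then there are terms $A'\subseteq x$ and $B\subseteq y$ with $|A'\cup B|>m+d$. For a fixed such pair, this has probability $q^{(|A'|+|A'\cup B|)/2}\le q^{m+d/2}$. So the first event has probability at most $s^2q^{d/2}\Pr_q[F=1]$.

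The second is that some $i\in B(y)\cap x$ has $F(x\setminus\{i\})=1$. Fix $y$ and $i\in B(y)$. The event $i\in x$ has probability $\sqrt q$ and is independent of $F(x\setminus\{i\})$, which is at most $F(x)$. So the second event has probability at most $w\sqrt q\Pr_q[F=1]$.

If $F(x)=1$ and neither event occurs, then $B(y)\cap x\subseteq\Piv(x)$. Every term $A'\subseteq x$ then satisfies $|A'\setminus\Piv(x)|\le|A'\setminus B(y)|\le d$.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\mathcal B$ be a nonempty family of sets of size at most $J$. Let $\psi(v)$ indicate that the set $v$ meets every member of $\mathcal B$. Then the multilinear polynomial $\psi$ has no constant term, and the absolute values of its coefficients of degree $j$ sum to at most $(eJ)^j$.
\end{lemma}
\begin{proof}
Compute $\psi$ by a decision tree. It repeatedly takes the first member of $\mathcal B$ that is not met by the ones found so far, and it reads that member's variables until it finds a one. It rejects if there is none, and it accepts when all members are met. An accepting leaf has $i\ge1$ ones and at most $iJ$ zeros, and there are at most $J^i$ accepting leaves with $i$ ones. The indicator of a leaf with ones $I$ and zeros $O$ is $v^I\prod_{a\in O}(1-v_a)$. The sum in question is therefore at most
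\[\sum_{i=1}^jJ^i\binom{iJ}{j-i}\le J^j\sum_{i=1}^j\frac{j^{\,j-i}}{(j-i)!}\le(eJ)^j\;.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $F(x)=0$, then $x^S\partial_SF(x)=0$ by monotonicity. Fix $x$ with $F(x)=1$, and write $P=\Piv(x)$ and $J=J(x)$. As a function of $v\subseteq x$,
\[F(x\setminus v)=\prod_{i\in P}(1-v_i)\cdot(1-\psi(v))\;,\]
where $\psi$ indicates that $v$ meets $A'\setminus P$ for all terms $A'\subseteq x$. The coefficient of $v^S$ in this polynomial is $(-1)^{|S|}\partial_SF(x)$. Thus $\partial_SF(x)=1$ for $S\subseteq P$. By Lemma~\ref{lem:hit}, the sum of $|\partial_SF(x)|$ over the other $\ell$-subsets of $x$ is at most $\sum_{j\ge1}\binom{|P|}{\ell-j}(eJ)^j$. Moreover, $P\subseteq A$, and at most $\sum_{j\ge1}\binom{|P|}{\ell-j}J^j$ of the $\ell$-subsets of $A$ are not contained in $P$. Hence
\[\sum_{|S|=\ell}\bigl|x^S\partial_SF(x)-\mathbf 1[S\subseteq A]\bigr|\le\sum_{j=1}^\ell\binom{|A|}{\ell-j}(4J)^j\;.\]
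The right-hand side is always at most $(5w)^\ell$. Take expectations, using~(\ref{eq:russo}), and bound the contribution of the event $J>d$ by Lemma~\ref{lem:rigid}.
\end{proof}

\section{Finding One Frequent Set Is Enough}\label{sec:enough}

If $L$ is bounded, or $R<10^8\log L$, or $R>L$, then exhaustive search meets the bound of Theorem~\ref{thm:upper}. In this section and the next, we assume that $L$ is large and $10^8\log L\le R\le L$. Set
\[d=\Bigl\lceil\frac{400L\log L}{R}\Bigr\rceil\;,\qquad\theta=q^{d/2}\;,\qquad K=1000\;.\]
Then $d\ge\log L$, $100Kd\le L$, and $\max\{q^L,L^{-400L}\}\le\theta\le L^{-200L}$.

The algorithm maintains a family $\HH$ of sets and the hypothesis $h=\bigvee_{H\in\HH}x^H$. Let $g=f\cdot(1-h)$ and
\[\miss(U)=\Pr\nolimits_{1/2}[(f\vee h)(x\cup U)=0]\;,\qquad G(T)=\E_q[g(x\cup T)]\;.\]
If $G(T)>0$, let $\nu_T$ be the distribution of a $q$-random set $x\subseteq[n]\setminus T$ conditioned on $g(x\cup T)=1$. The {\em frequency} of $U\subseteq[n]\setminus T$ is
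\begin{equation}\label{eq:freq}
\Pr\nolimits_{\nu_T}[U\subseteq x]=q^{|U|}\,G(T\cup U)/G(T)\;.
\end{equation}
We call $U$ {\em frequent} if this is at least $\theta$. Subsets of frequent sets are frequent.

We only use $\miss(U)$ with $|U|\le7L$, and $\nu_T$ with $|T|\le6L$ and $G(T)\ge q^{2L}$. These involve conditioning on events of probability at least $q^{8L}$. So queries of tolerance $q^{11L}$ give $\miss(U)$, and the $\nu_T$-expectation of any $[-1,1]$-valued function, within $\theta^2$. All estimates below have this accuracy, and they are reused as long as $\HH$ is unchanged. A set $U$ {\em passes} if the estimate of $\miss(U)$ is at most $2\theta$. Thus $\miss(U)\le3\theta$ if $U$ passes, and $\miss(U)>\theta$ if it does not. A set is {\em new} if it contains no member of $\HH$.

\begin{proposition}\label{prop:candidates}
Suppose that $\HH$ consists of at most $L^{29L}$ sets of size at most $7L$, that $|T|\le6L$, and that $G(T)\ge q^{2L}$. In time $2^{O(RL+d^2\log L)}$, we can list candidates $U\subseteq[n]\setminus T$ of size at most $L$ such that for at least one of them,
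\begin{enumerate}
\item[(a)] $T\cup U$ is new and passes, or
\item[(b)] $|U|=d$ and $U$ is frequent.
\end{enumerate}
\end{proposition}

We prove the proposition in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with $\HH=\emptyset$ and repeat the following round.
\begin{enumerate}
\item Estimate $\E_{1/2}[g]$. If the estimate is at most $\eps/2$, output $h$. Otherwise set $T=\emptyset$.
\item List the candidates of Proposition~\ref{prop:candidates}.
\item If one of them satisfies (a), add an inclusion-minimal passing subset of $T\cup U$ to $\HH$ and end the round.
\item Otherwise choose a candidate $U$ of size $d$ with estimated frequency at least $\theta/2$. Replace $T$ by $T\cup U$ and go to Step~2.
\end{enumerate}

Suppose that the algorithm does not stop in Step~1. Then $\E_{1/2}[g]\ge\eps/3$, so some term $A$ of $f$ satisfies
\[2^{-|A|}\Pr\nolimits_{1/2}[h(x\cup A)=0]\ge\eps/(3s)\ge2^{-L}\;.\]
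Hence $|A|\le L$. Since $h$ is monotone and $q\le1/2$, we get $G(\emptyset)\ge q^{|A|}\Pr_q[h(x\cup A)=0]\ge q^{2L}$.

By~(\ref{eq:freq}), Step~4 multiplies $G(T)$ by at least $q^{-d}\theta/3\ge q^{-d/3}$. So $1\ge G(T)\ge q^{2L-|T|/3}$ throughout the round. It follows that $|T|\le6L$ and that the round ends in Step~3 after $O(L)$ iterations.

The sets added to $\HH$ are new, hence distinct, and have size at most $7L$. When a set is added, none of its proper subsets passes, so none of them is a $\theta$-implicant of $h$. Lemma~\ref{lem:few} gives $|\HH|\le\sum_{j\le7L}L^{4j}\le L^{29L}$ at all times. This bounds the number of rounds, and it shows inductively that the proposition always applies.

Each addition increases $\Pr_{1/2}[h=1,f=0]$ by at most $3\theta$. The final error is therefore at most $\eps/2+\theta^2+3\theta L^{29L}\le\eps$. The time bound follows from $L^{29L}=2^{O(RL)}$ and $d^2\log L=O(L^2\log^3L/R^2)$.
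\end{proof}

\section{Finding Frequent Sets via Short Lists}\label{sec:lists}

We now prove Proposition~\ref{prop:candidates}. Set the variables in $T$ to $1$, and keep the names $f,h,g$ for the restricted functions. We write $G=G(T)$ and $\nu=\nu_T$. When we write $\miss(U)$ or say that $U$ passes or is new, we mean $T\cup U$.

We list four kinds of candidates. Assume, for a contradiction, that none of them satisfies (a) or (b).

Let $\A$ be the family of frequent terms of $f$. It is used only in the analysis. Since $s\theta<1$, it is nonempty. Every $A\in\A$ is new. It also satisfies $q^{|A|}\ge\theta G\ge q^{3L}$, so $|A|\le3L$.

\subsection{Removing the Effect of the Hypothesis}

The candidates of the {\em first kind} are all sets of size at most $2d$ that are contained in a term of $h$.

Call a minimal term of $h$ {\em short} if it has size at most $2d$, and {\em long} otherwise. If there were more than $L^{9d}$ short terms, then more than $L^{4j}$ of them would have the same size $j$. Fact~\ref{fact:sun} would give a proper subset of a short term that is a $\theta$-implicant of $h$. This subset passes and is new by minimality, so it would satisfy (a). In that case the algorithm needs no further candidates.

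So there are at most $L^{9d}$ short terms. Let $\Lambda$ be their union. The candidates of the {\em second kind} are the $d$-subsets of $\Lambda$. So far we have $2^{O(RL+d^2\log L)}$ candidates. As none of them satisfies (b),
\begin{equation}\label{eq:small}
|A\cap\Lambda|<d\quad\text{and}\quad|A\cap H|<d\qquad\text{for all }A\in\A\text{ and all terms }H\text{ of }h\;.
\end{equation}

Let $\phi(x)$ indicate that $x$ contains no short term. This function is decreasing and depends only on $x\cap\Lambda$. Put $g'=\phi\cdot\bigvee_{A\in\A}x^A$ and $G'=\E_q[g']$.

\begin{lemma}\label{lem:clean}
For every $S$, we have $|a_S(g)/G-a_S(g')/G'|\le4s\theta$.
\end{lemma}
\begin{proof}
If $g(x)=1$ and $g'(x)=0$, then $x$ contains a term of $f$ that is not frequent. This has probability at most $s\theta G$.

If $g'(x)=1$ and $g(x)=0$, then $\phi(x)=1$ and $x\supseteq A\cup H$ for some $A\in\A$ and some long $H$. By~(\ref{eq:small}), $|H\setminus A|>d$. As $\phi$ is decreasing, a fixed pair contributes at most $q^d\Pr_q[A\subseteq x,\phi=1]\le\theta^2G'$. The total is at most $s|\HH|\theta^2G'\le\theta G'/2$.

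It follows that $G'\le2G$ and $\E_q|g-g'|\le2s\theta G$. The difference in the statement is at most $(\E_q|g-g'|+|G-G'|)/G\le4s\theta$.
\end{proof}

\subsection{Short Implicants Are Found with the Uniform Oracle}

We assign a {\em core} $C(A)\subseteq A$ to each $A\in\A$ in turn. If $A$ contains an earlier core, we assign that one. Otherwise $C(A)$ is an inclusion-minimal subset of $A$ that is a $\theta^2$-implicant of the OR of $f$ and the earlier cores. Such a subset exists because $A$ is a term of $f$. By Lemma~\ref{lem:few},
\begin{equation}\label{eq:cores}
\text{there are at most $L^{4j}$ cores of size $j$.}
\end{equation}
Under $\mu_{1/2}$, the probability that $f(x)=0$ and $x$ contains a core is at most $s\theta^2$. So every core $C$ has $\miss(C)\le2^{3L}s\theta^2\le\theta/2$.

Let $j_0=100Kd$ and $\beta=4^{-j_0}$. The candidates of the {\em third kind} are the nodes of the following search tree. The root is $\emptyset$. A node $U$ is a leaf if it passes or has size $j_0$. Otherwise its children are the sets $U\cup\{i\}$ for which the estimate of $\miss(U\cup\{i\})/\miss(U)$ is at most $1-\beta/2$. Since $\miss(U)>\theta$, this ratio is estimated within $3\theta\le\beta/4$.

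\begin{lemma}\label{lem:short}
The tree has $2^{O(d^2)}$ nodes. If some core has size at most $j_0$, then some node satisfies (a).
\end{lemma}
\begin{proof}
Let $U$ be an inner node, and condition a uniform $x$ on $(f\vee h)(x\cup U)=0$. For every child $U\cup\{i\}$, the conditional probability of $x_i=1$ is $\miss(U\cup\{i\})/(2\miss(U))\le1/2-\beta/8$. We argue as in the entropy proof of Chang's inequality~\cite{IMR14}. The conditioning lowers the entropy by at most $\ln(1/\theta)$ nats. By subadditivity and Pinsker's inequality, it lowers it by at least $\beta^2/32$ for each child. So there are at most $32\beta^{-2}\ln(1/\theta)=2^{O(d)}$ children, which proves the first claim.

Let $C$ be a core with $|C|\le j_0$, and let $U\subseteq C$ be a node that does not pass. Then $\miss(C)\le\miss(U)/2$. Adding the elements of $C\setminus U$ one at a time, we find $U\subseteq U'\subset C$ and $i\in C\setminus U'$ with $\miss(U')-\miss(U'\cup\{i\})\ge\miss(U)/(2j_0)$. The difference $\miss(U)-\miss(U\cup\{i\})$ is the probability that adding $i$ to $x\cup U$ changes the value of $f\vee h$. Restricting to the event $U'\subseteq x$ shows that it is at least $2^{-j_0}\miss(U)/(2j_0)\ge\beta\miss(U)$. So $U\cup\{i\}$ is a child of $U$. Continuing in this way, we reach a passing subset of $C$. It is new because it lies in a frequent term.
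\end{proof}

For a set $B$, write $B^\circ=B\setminus\Lambda$. By Lemma~\ref{lem:short}, our assumption, and~(\ref{eq:small}),
\begin{equation}\label{eq:long}
|C^\circ|\ge99Kd\qquad\text{for every core }C\;.
\end{equation}

\subsection{Long Implicants Are Found with the Sparse Oracle}

The candidates of the {\em fourth kind} are produced as follows, for each $1\le\ell\le L/d$. For every $\ell$-set $S$ disjoint from $\Lambda$, estimate $a_S(g)/G$, which is the $\nu$-expectation of a $[-1,1]$-valued function. Subtract $5s\theta$, and let $t_S$ be the positive part of the result. If all $t_S$ vanish, skip this $\ell$. Otherwise let $Q$ be the distribution on ordered $\ell$-tuples that draws $S$ with probability proportional to $t_S$ and orders it at random. For a sequence $\sigma$, let $Q(\sigma)$ be the probability that the tuple begins with $\sigma$.

Put $\lambda=L^{300Kd}$. For each $\sigma$ of length less than $\ell$ with $Q(\sigma)>0$, the {\em list of $\sigma$} is
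\[\{i: Q(\sigma,i)\ge Q(\sigma)/\lambda\}\;.\]
It has at most $\lambda$ elements. The candidates are the $d$-subsets of these lists. As $L/d\le R$, all of this takes time $2^{O(RL+d^2\log L)}$.

For the analysis, draw $x$ from $\mu_q$ conditioned on $g'(x)=1$, and let $A$ be the first member of $\A$ contained in $x$. Put
\[c_S=\Pr[S\subseteq A^\circ]\;,\qquad W_j=\sum_{|S|=j}c_S=\E\binom{|A^\circ|}{j}\;.\]
From now on, let $\ell\ge0$ maximize $W_\ell/(Kd)^\ell$. We have $W_0=1$, and $W_1>Kd$ by~(\ref{eq:long}). So $\ell\ge1$ and $(Kd)^\ell\le W_\ell\le(3eL/\ell)^\ell$. This gives $\ell\le L/d$, so the algorithm tries this value. Let $P$ be the distribution that first draws $A$, reweighted by $\binom{|A^\circ|}{\ell}$, and then a uniform ordered $\ell$-tuple of distinct elements of $A^\circ$.

\begin{lemma}\label{lem:tv}
The distributions of the tuple under $P$ and under $Q$ have total variation distance at most $1/100$.
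\end{lemma}
\begin{proof}
Write $a'_S=a_S(g')/G'$. For each value of $x\cap\Lambda$, the function $g'$ is either zero or a monotone DNF in the remaining variables whose terms have the form $A^\circ$. Apply Theorem~\ref{thm:structure} with $w=3L$ to each of these, and average. Summing over $\ell$-sets disjoint from $\Lambda$, we get
\[\sum_S|a'_S-c_S|\le\sum_{j=1}^\ell(4d)^jW_{\ell-j}+(15L)^\ell(s^2\theta+3L\sqrt q)\;.\]
By the choice of $\ell$, the first sum is at most $W_\ell\sum_{j\ge1}(4/K)^j\le W_\ell/200$. The second summand is $o(1)$, because $(15L)^\ell\le L^{2L/d}\le2^{R/200}$, $s^2\theta\le\sqrt q$, and $R\ge10^8\log L$.

By Lemma~\ref{lem:clean}, $t_S$ lies between the positive parts of $a'_S-10s\theta$ and $a'_S$. Hence
\[|t_S-c_S|\le|a'_S-c_S|+10s\theta\cdot\mathbf 1[c_S>0]\;.\]
At most $s2^{3L}$ sets have $c_S>0$. Since $W_\ell\ge1$, we obtain $\sum_S|t_S-c_S|\le W_\ell/100$. Normalizing both sides gives the claim.
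\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:candidates}]
We show that some list contains $d$ elements of a core. These form a frequent set, which is the desired contradiction. For a core $C$, let $r(C)=\lfloor|C^\circ|/(12Kd)\rfloor\ge1$.

First we show that a tuple from $P$ often has $r(C)$ entries in $C^\circ$, where $C=C(A)$. The choice of $\ell$ gives
\[\E_P[|A^\circ|-\ell]=(\ell+1)W_{\ell+1}/W_\ell\le(\ell+1)Kd\;.\]
So $|A^\circ|\le6Kd\ell$ with probability at least $1/2$. For such an $A$, the number of entries in $C^\circ$ is hypergeometric with mean at least $|C^\circ|/(6Kd)\ge16$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $r(C)$ with probability at least $3/4$. Thus the event $\mathcal E$ that there are at least $r(C)$ such entries has probability at least $3/8$. Given $A$ and $\mathcal E$, the first $r(C)$ of them form a uniform sequence of distinct elements of $C^\circ$.

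Call a sequence $\sigma$ of length $r\le\ell$ {\em light} if $Q(\sigma)<\lambda^{-r/2}$ and its entries lie in a core $C$ with $r(C)=r$. Such a core has size at most $25Kdr$, so by~(\ref{eq:cores}) there are at most $L^{101Kdr}$ of them. Each contains at most $(3L)^r$ sequences, and each sequence can occupy at most $L^r$ sets of positions. Since $Q$ is invariant under reordering, a tuple from $Q$ has a light subsequence with probability at most
\[\sum_{r\ge1}\bigl(L^{101Kd}\cdot3L^2\cdot\lambda^{-1/2}\bigr)^r=o(1)\;.\]
By Lemma~\ref{lem:tv}, the same event has $P$-probability less than $3/16$. So there is a core $C$ with $r=r(C)\le\ell$ such that at least half of the sequences $\sigma$ of $r$ distinct elements of $C^\circ$ satisfy $Q(\sigma)\ge\lambda^{-r/2}$.

For such a sequence, $Q(\sigma)$ is the product of the $r$ conditional probabilities of $\sigma_j$ given $\sigma_1,\ldots,\sigma_{j-1}$. At least half of them are at least $1/\lambda$. Hence for uniform $\sigma$ and uniform $j\in[r]$, with probability at least $1/4$, the list of $(\sigma_1,\ldots,\sigma_{j-1})$ exists and contains $\sigma_j$. Fix $j$ and a prefix for which the conditional probability is at least $1/4$. The list of this prefix contains at least $(|C^\circ|-r)/4\ge d$ elements of $C$.
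\end{proof}

\section{A Monotone DNF with a Fourier Gap at Two Densities}\label{sec:gap}

We turn to the lower bound, for which we use fresh notation. In this section, $L$ is a large integer, $2\le R\le L^{1/3}$, and $q=2^{-R}$. The letter $p$ denotes either of the densities $q$ and $1/2$, and $p'$ denotes the other one. Set
\[u=\Bigl\lfloor\frac L{10^4}\Bigr\rfloor,\quad\Delta=2^u,\quad k=\lceil(L/q)^{40}\rceil,\quad D=\Bigl\lfloor\frac u{2\log k}\Bigr\rfloor,\quad\ell=\lceil4000R\log L\rceil,\quad b=\Bigl\lfloor\frac{300u}R\Bigr\rfloor.\]
Then $k^{2D}\le\Delta$ and $D/\ell\to\infty$. Further, let
\[m_q=300u,\quad K_q=\Delta^{100},\qquad m_{1/2}=600u,\quad K_{1/2}=\Delta^{500},\qquad G_p=K_p\,p^{m_p}\;.\]
Our formula will have one part for each density, consisting of $K_p$ pieces of probability at most about $p^{m_p}$. Each part dominates at its own density, since $R\ge2$ gives
\begin{equation}\label{eq:dominate}
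G_p\le\Delta^{-100}\;,\qquad K_{p'}\,p^{m_{p'}}\le\Delta^{-100}G_p\;.
\end{equation}

We work on $\{0,1\}^k$ and add a constant coordinate $x_0=1$. Let $\xi(x)=(1+|x|)/(k+1)$. This is the probability that $x_i=1$ for a uniform index $i\in\{0,\ldots,k\}$. Call $x$ {\em $r$-typical} if $|\xi(x)/r-1|\le k^{-1/4}$. For $q^2\le r\le1/2$, $|Y|\le\sqrt k$, and $j\le2L$, the Hoeffding bound gives
\begin{equation}\label{eq:typical}
\Pr\nolimits_r[x\cup Y\text{ is not $r$-typical}]\le2^{-L^4}\;,\qquad\text{and hence}\qquad\E_r[\xi(x\cup Y)^j]\le2r^j\;.
\end{equation}

Let $V$ be the space of multilinear polynomials of degree at most $D$, and let $\Pi_p$ be the orthogonal projection onto $V$ in $L^2(\mu_p)$. Let $\|P\|_*$ be the sum of the absolute values of the monomial coefficients of $P$. We have $\|\chi_S\|_*\le(3/\sqrt p)^{|S|}$ and $\dim V\le(k+1)^D$. Therefore, for $P\in V$ and any function $F$,
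\begin{equation}\label{eq:norms}
\|P\|_{2,p}\le\|P\|_\infty\le\|P\|_*\le\Delta\|P\|_{2,p}\;,\qquad\|\Pi_pF\|_{2,p}\le\Delta\,\E_p|F|\;.
\end{equation}

\begin{proposition}\label{prop:gap}
There are a monotone DNF $g$ on $k$ variables with at most $\Delta^{4000}$ terms and univariate polynomials $Q_q,Q_{1/2}$ of degree at most $\ell$ such that the following holds for both densities $p$. For $|v-1|\le k^{-1/4}$, we have $1/5\le Q_p(v)\le1$ and $Q_p(v)=Q_p(1)+o(1)$. If
\[w_p(x)=\begin{cases}\exp\bigl(G_p\,Q_p(\xi(x)/p)\bigr)&\text{if $x$ is $p$-typical,}\\1&\text{otherwise,}\end{cases}\]
then $\|\Pi_p((1-g)w_p-1)\|_{2,p}\le2^{-L^2}G_p$.
\end{proposition}

The construction has two layers. A random formula achieves the last inequality with an inverse power of $\Delta$ in place of $2^{-L^2}$. A system of switches then removes the remaining error.

\subsection{Imitating a Polynomial of Low Degree}

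As a function of the relative density $v$, a random term of length $m$ is satisfied with probability proportional to $v^m$. We show that a mixture of threshold functions $1-e^{-\lambda v^b}$ turns this power into a polynomial of much lower degree.

\begin{lemma}\label{lem:profile}
For $m\in\{m_q,m_{1/2}\}$, there are a polynomial $Q$ of degree at most $\ell$ and a continuous non-increasing function $\Xi:[0,\infty)\to[1/4,3/4]$, constant on $[L^2,\infty)$, such that $B(y)=\int_0^\infty ye^{-ty}\,\Xi(t)\,dt$ satisfies
\[|v^mB(v^b)-Q(v)|\le2^{-L}\qquad\text{whenever }v>0\text{ and }1/2\le v^m\le2\;.\]
\end{lemma}
\begin{proof}
Note that $1\le m/b\le4R$ and $\ell\le m\le L$. Let $T_j(z)=\sum_{i\le\ell}\binom ji(z-1)^i$ be the Taylor polynomial of $z^j$ at $1$. With $z=t^{-1/b}$, define
\[\Xi_0(t)=\frac23-\frac t{3L^2}\;,\qquad\Xi_1(t)=z^{-m}\Bigl(\frac23T_m(z)-\frac1{3L^2}T_{m-b}(z)\Bigr)\;.\]
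The function $\Xi_1$ is a linear combination of the powers $t^{(m-i)/b}$ with $0\le i\le\ell$. Since $\int_0^\infty ye^{-ty}t^a\,dt=\Gamma(a+1)y^{-a}$, the function
\[Q(v)=v^m\int_0^\infty ye^{-ty}\,\Xi_1(t)\,dt\;,\qquad y=v^b\;,\]
is a polynomial of degree at most $\ell$. It remains to make $\Xi_1$ monotone while hardly changing the integral.

Let $\eta_j=z^{-j}T_j(z)-1$, so that $\Xi_1-\Xi_0=\frac23\eta_m-\frac t{3L^2}\eta_{m-b}$. Consider $0\le j\le m$. For $t\le1$, we have $z\ge1$ and $0\le T_j(z)\le z^j$, so $|\eta_j|\le1$. For $L^{-40}\le t\le L^2$, we have $j|z-1|\le80(m/b)\ln L\le\ell/6$ and $z^{-j}\le L^{8R}$. Hence
\[|\eta_j|\le L^{8R}\sum_{i>\ell}\Bigl(\frac{e\ell}{6i}\Bigr)^i\le L^{8R}2^{-\ell}\le L^{-40}\;.\]
It follows that $\int_0^{L^2}|\Xi_1-\Xi_0|\le2L^{-38}$.

Let $\omega$ be the orthogonal projection of $\Xi_1-\Xi_0$ onto the polynomials of degree at most $L^3$, with respect to Lebesgue measure on $[0,L^2]$. The Legendre expansion shows that $|\omega|\le(L^3+1)^2L^{-2}\cdot2L^{-38}=O(L^{-34})$ on this interval. Markov's inequality for polynomials then gives $|\omega'|=O(L^{-30})$. So $\Xi=\Xi_0+\omega$ is decreasing on $[0,L^2]$ and has values in $[1/4,3/4]$. Extend it by a constant.

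We have $1/2\le y\le2$. On $[0,L^2]$, the function $\Xi-\Xi_1$ has absolute integral at most $1$ and is orthogonal to all polynomials of degree at most $L^3$. There, $e^{-ty}$ is within $2^{-L^2}$ of its Taylor polynomial of that degree. For $t\ge L^2$, we have $|\Xi-\Xi_1|\le1+(2t)^L$ and $e^{-ty}\le e^{-t/2}$. Both ranges contribute at most $2^{-2L}$ to $|\int_0^\infty ye^{-ty}(\Xi-\Xi_1)\,dt|$, which proves the lemma.
\end{proof}

Let $Q_p,\Xi_p,B_p$ be the functions obtained for $m=m_p$. For $|v-1|\le k^{-1/4}$, both $v^{m_p}$ and $v^b$ are $1+o(1)$. Moreover, $B_p$ has values in $[1/4,3/4]$ and a bounded derivative near $1$. This proves the first assertion of Proposition~\ref{prop:gap}. It also fixes $w_p$, and $1\le w_p\le1+2G_p$.

\subsection{Switches}

For each density $p$, we need a monotone {\em guard} $\kappa_p$ with
\begin{equation}\label{eq:guard}
\Delta^{-6}G_p\le\E_p[\kappa_p]\le\Delta^{-5}G_p\;,\qquad\E_{p'}[\kappa_p]\le\Delta^{-100}G_{p'}\;.
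\end{equation}
For $\kappa_q$, take a single term whose length is chosen to satisfy the first condition. This length lies between $250u$ and $300u$, which gives the second condition. For $\kappa_{1/2}$, take the AND of $105u$ variables and of the majority of $3000u+1$ other variables. Then $\E_{1/2}[\kappa_{1/2}]=\Delta^{-105}/2$. For $q\le1/4$, the majority of $2j+1$ variables satisfies
\begin{equation}\label{eq:maj}
\E_q[\mathrm{Maj}_{2j+1}]\le(4q(1-q))^j\le q^{j/5}\;.
\end{equation}
So $\E_q[\kappa_{1/2}]\le q^{405u}$, and~(\ref{eq:guard}) holds.

We build a {\em switch} for each density $p$ and each $c\in\{0,\ldots,D\}$. It has its own set $Y_{p,c}\subseteq[k]$ of control variables, and these sets are pairwise disjoint. The set $Y_{p,c}$ consists of
\begin{itemize}
\item the variables of a copy of $\kappa_p$,
\item $\lceil a/p\rceil$ address variables, where $a=\lceil12u/\log(1/p)\rceil$, and
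\item $\lceil2L^2/q\rceil$ padding variables.
\end{itemize}
The union $Y$ of all control sets has size at most $\sqrt k$. An {\em address} is an assignment to the address variables with exactly $a$ ones. There are at least $p^{-a}\ge\Delta^{12}$ addresses, and each has $\mu_p$-probability at least $p^{3a}\ge\Delta^{-37}$.

Let $\tau_i=2^{-i}\Delta^{-50}$. The switch has a {\em cell} for each pair $(i,j)$ with $0\le i\le L^2$ and $1\le j\le\Delta^{11}$, and its cells have distinct addresses. The cell is the event $E$ that the guard is true, the address variables show the cell's address, and the first $z_i$ padding variables have a prescribed value. This value is $1$ if $p=1/2$ and $0$ if $p=q$. Without padding, $\Pr_p[E]\ge\Delta^{-43}G_p$. Each padding variable multiplies this probability by $1/2$ or $1-q$. We can therefore choose $z_i$ so that the first part of
\begin{equation}\label{eq:cell}
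\tau_i\le\Pr\nolimits_p[E]/G_p\le2\tau_i\;,\qquad\Pr\nolimits_{p'}[E]/G_{p'}\le\Delta^{-50}\tau_i
\end{equation}
holds. The padding condition then has probability at most $2\tau_i\Delta^{43}$ under $\mu_p$. By the choice of the prescribed value, it is no more likely under $\mu_{p'}$. So the second part follows from~(\ref{eq:guard}).

Each cell $E$ carries an {\em option} $\omega_E$. This is either the constant $0$ or a monomial $x^S$ with $|S|\le D$ and $S\cap Y_{p,c}=\emptyset$. Let $A_E$ and $B_E$ be the sets of address and padding variables that $E$ requires to be $1$ and $0$, respectively. The switch is the monotone function
\[\kappa_p\wedge\bigvee_Ex^{A_E}\wedge\Bigl(\omega_E\vee\bigvee_{a\in B_E}x_a\Bigr)\;.\]
It equals $\omega_E$ on $E$, because no address contains another. Outside $E$, it does not depend on $\omega_E$. For any choice of options, the OR $\sigma$ of all switches is a monotone DNF with at most $\Delta^{3100}$ terms. It is bounded by the sum $\kappa^*$ of all guards, and $\E_p[\kappa^*]\le2(D+1)\Delta^{-5}G_p\le G_p$.

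Our formula will be $g=\Gamma\vee\sigma$ for a monotone DNF $\Gamma$. At first all options are independent and uniformly random, and we fix them step by step. At any stage, let $\bar g$ be the average of $g$ over the options that are not yet fixed. Define the {\em residual} $e=(e_q,e_{1/2})$ by
\[e_p=G_p^{-1}\,\Pi_p\bigl((1-\bar g)w_p-1\bigr)\;,\qquad\|e\|^2=\|e_q\|_{2,q}^2+\|e_{1/2}\|_{2,1/2}^2\;.\]

\subsection{The Random Part}

\begin{lemma}\label{lem:coarse}
There is a monotone DNF $\Gamma$ with at most $\Delta^{900}$ terms such that the initial residual satisfies $\|e\|\le\Delta^{-43}$, and $\E_p[\Gamma(x\cup Y)]\le\Delta^{-95}$ for both $p$.
\end{lemma}
\begin{proof}
Fix $p$, and write $m=m_p$ and $v=\xi(x)/p$. We define a random monotone DNF $\gamma$. Draw $\lambda\in[0,L^2]\cup\{\infty\}$ with $\Pr[\lambda>t]=\Xi_p(t)$. The values $0$ and $\infty$ each have probability at least $1/4$. Draw a {\em stem}, which is a term given by $m$ independent uniform indices from $\{0,\ldots,k\}$. If $\lambda=\infty$, let $\gamma$ be the stem. Otherwise draw a Poisson number, with mean $\lambda p^{-b}$, of terms given by $b$ such indices each, and let $\gamma$ be the AND of the stem with their OR. Given $\lambda$, this OR is true at $x$ with probability $1-e^{-\lambda v^b}$. Hence $\E[\gamma(x)]=p^mv^mB_p(v^b)$.

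We adjust this distribution to cancel the average $\bar\sigma$ of $\sigma$. The operator $P\mapsto\Pi_p(v^{m-D}P)$ on $V$ is self-adjoint. By~(\ref{eq:typical}) and~(\ref{eq:norms}),
\[\E_p[v^{m-D}P^2]\ge\tfrac12\bigl(1-2^{-L^4}\Delta^2\bigr)\|P\|_{2,p}^2\ge\tfrac14\|P\|_{2,p}^2\;.\]
So there is $P=\sum_Sc_Sx^S\in V$ with
\begin{equation}\label{eq:cancel}
\Pi_p(v^{m-D}P)=-G_p^{-1}\Pi_p\bar\sigma\;,\qquad\|P\|_*\le4\Delta^2\cdot2(D+1)\Delta^{-5}\le\Delta^{-2}\;.
\end{equation}
For each $S$, fix a $D$-tuple that lists $S$ and is filled up with the index $0$. Add $p^Dc_S$ to the probability that $\lambda=\infty$ and the stem begins with this tuple, keeping the rest of the stem uniform. Compensate on the outcome $\lambda=0$, for which $\gamma=0$. This is possible because $\|P\|_*\le(k+1)^{-D}/4$. Now
\begin{equation}\label{eq:mean}
\E[\gamma(x)]=p^m\bigl(v^mB_p(v^b)+v^{m-D}P(x)\bigr)\;.
\end{equation}
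Each stem still occurs together with $\lambda>0$ with probability at most $(k+1)^{-m}$. Consequently, $\E[\gamma(x)]\le\xi(x)^m$ and $\E[\gamma(x)\gamma(x')]\le\xi(x\cap x')^m$.

Let $Z_p$ be the sum of $K_p$ independent copies of $\gamma$, and let $\Gamma$ be the OR of all copies for both densities. The expected number of terms of $\Gamma$ is at most $\sum_pK_p(1+L^2p^{-b})\le\Delta^{802}$. By~(\ref{eq:dominate}) and~(\ref{eq:typical}), the expectation of $\E_p[\Gamma(x\cup Y)]$ is at most $4\Delta^{-100}$.

For the residual, we have pointwise
\[|\bar g-Z_p-\bar\sigma|\le Z_{p'}+\binom{Z_p}2+\kappa^*(x)Z_p(x\cup Y)\;.\]
Averaged over $\Gamma$ and $x\sim\mu_p$, the three summands are at most $2\Delta^{-100}G_p$, $G_p^2$, and $2G_p^2$. It follows also that $(w_p-1)\bar g$ has average $O(G_p^2)$. Lemma~\ref{lem:profile} and~(\ref{eq:typical}) give $\E_p|w_p-1-G_pv^mB_p(v^b)|=O(\Delta^{-100}G_p)$. Hence
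\[G_p^{-1}\bigl((1-\bar g)w_p-1\bigr)=v^mB_p(v^b)-Z_p/G_p-\bar\sigma/G_p+\mathrm{rem}\;,\]
where $|\mathrm{rem}|$ has average $O(\Delta^{-100})$. By~(\ref{eq:cancel}) and~(\ref{eq:mean}),
\[e_p=-G_p^{-1}\Pi_p(Z_p-\E Z_p)+\Pi_p\,\mathrm{rem}\;.\]
Independence, (\ref{eq:norms}), and~(\ref{eq:typical}) with $r=p^2$ yield
\[\E\|\Pi_p(Z_p-\E Z_p)\|_{2,p}^2\le K_p\Delta^2\,\E\bigl[\E_p[\gamma]^2\bigr]\le2K_p\Delta^2p^{2m}\le2\Delta^{-98}G_p^2\;.\]
So $\E\|e\|=O(\Delta^{-49})$. By Markov's inequality, all requirements hold simultaneously with positive probability.
\end{proof}

\subsection{Fixing the Options}

Fix $\Gamma$ as in Lemma~\ref{lem:coarse}. The {\em frame} $(i,j)$ consists of the $2(D+1)$ cells with this index, one from each switch.

\begin{lemma}\label{lem:frame}
Suppose that no option in the frame $(i,j)$ is fixed. Let $e$ be the current residual and $\tau=\tau_i$. Then the options of the frame can be fixed so that the new residual is $e-z$, where
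\[\langle e,z\rangle\ge\tau\Delta^{-3}\|e\|\;,\qquad\|z\|\le\tau\Delta^2\;.\]
\end{lemma}
\begin{proof}
For any choice, $\bar g$ changes only on the cells of the frame, and by at most $1$. So~(\ref{eq:norms}) and~(\ref{eq:cell}) give $\|z\|=O(D\Delta\tau)\le\tau\Delta^2$. With $e$ held fixed, $\langle e,z\rangle$ is the increase of the linear functional
\[\Phi(\bar g)=\sum_pG_p^{-1}\,\E_p[e_pw_p\bar g]\;.\]

Choose $p$ with $\|e_p\|_{2,p}\ge\|e\|/2$, and let $E_0,\ldots,E_D$ be the cells of the frame for this density. Let $M_c$ be the operator that averages over the variables in $Y_{p,c}$, drawn from $\mu_p$ conditioned on $E_c$. These operators commute and do not increase $\|\cdot\|_\infty$. A monomial of degree at most $D$ avoids one of the $D+1$ control sets, so $\prod_c(I-M_c)e_p=0$. Expanding this product shows that for some $c$, the polynomial $P=M_ce_p$ has $\|P\|_\infty\ge2^{-D-1}\|e_p\|_\infty$.

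This polynomial lies in $V$ and does not involve $Y_{p,c}$. We have $\|P\|_{2,p}^2\le\|P\|_*\max_S|\E_p[x^SP]|$, where $x^S$ ranges over the nonzero options of $E_c$. By~(\ref{eq:norms}), one of these options satisfies
\[\bigl|\E_p[x^Se_p\mid E_c]\bigr|=\bigl|\E_p[x^SP]\bigr|\ge\Delta^{-2}\|P\|_\infty\ge2^{-D-2}\Delta^{-2}\|e\|\;.\]

Compare the options $x^S$ and $0$ for the cell $E_c$. The resulting functions $\bar g$ differ by $\mathbf 1[E_c]\,x^S(1-\bar r)$, where $\bar r$ is the average of the OR of $\Gamma$ and the other switches. By Lemma~\ref{lem:coarse} and the disjointness of the control sets, $\E_p[\bar r\mid E_c]\le\Delta^{-95}+G_p$. Recall that $w_p-1\le2G_p$ and that both components of $e$ are bounded by $\Delta\|e\|$ pointwise. By~(\ref{eq:cell}), the two values of $\Phi$ therefore differ by at least
\[\tau\|e\|\bigl(2^{-D-2}\Delta^{-2}-O(\Delta^{-94})-O(\Delta^{-49})\bigr)\ge\tau\,2^{-D-3}\Delta^{-2}\|e\|\;.\]
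The last error term is the contribution of the other density.

The current value of $\Phi$ is its average over the at most $2(k+1)^D$ options of $E_c$. The best option exceeds the average by at least the above difference divided by the number of options. This is at least $\tau\Delta^{-3}\|e\|$, because $k^{2D}\le\Delta$. Fix this option. Then fix the other options of the frame one at a time, each to a value that does not decrease $\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Apply Lemma~\ref{lem:frame} to all frames, in order of increasing $i$. We claim that $\|e\|\le4\tau_i\Delta^7$ when level $i$ begins. For $i=0$, this follows from Lemma~\ref{lem:coarse}.

Let $\tau=\tau_i$. If $\|e\|\ge\tau\Delta^7$, then
\[\|e-z\|^2\le\|e\|^2-2\tau\Delta^{-3}\|e\|+\tau^2\Delta^4\le\|e\|^2-\tau\Delta^{-3}\|e\|\;,\]
so the norm drops by at least $\tau\Delta^{-3}/2$. If $\|e\|<\tau\Delta^7$, then $\|e-z\|\le2\tau\Delta^7$. Thus the norm falls to at most $2\tau\Delta^7$ within the $\Delta^{11}$ frames of the level, and it stays there. As $2\tau_i=4\tau_{i+1}$, the claim follows.

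After level $L^2$, all options are fixed. So $\bar g=g$ is a monotone DNF with at most $\Delta^{4000}$ terms, and $\|e\|\le2^{-L^2}$.
\end{proof}

\section{Hiding the Formula from Statistical Queries}\label{sec:hide}

We keep the parameters of Section~\ref{sec:gap} and put $N=2^{\lfloor u/\ell\rfloor}$. Then $N^\ell\le\Delta$ and $k\le N^{1/4}$. Moreover,
\begin{equation}\label{eq:exponent}
D\log N=\Omega\Bigl(\frac{L^2}{R^2\log^2L}\Bigr)\;,
\end{equation}
which is $\omega(L)$ because $R\le L^{1/3}$.

Regard $[k]$ as a subset of the field $\mathbb F_N$, and use variables indexed by $[k]\times\mathbb F_N$. Let $\pi=(\pi_1,\ldots,\pi_k)$ consist of independent uniform permutations of $\mathbb F_N$. Each of the $N^\ell$ polynomials $\alpha$ of degree less than $\ell$ over $\mathbb F_N$ defines a {\em block}
\[x_\alpha=\bigl(x_{i,\pi_i(\alpha(i))}\bigr)_{i\in[k]}\in\{0,1\}^k\;.\]
Two blocks share fewer than $\ell$ variables. Define $f_\pi(x)=\bigvee_\alpha g(x_\alpha)$.

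The values of a random $\alpha$ at any $\ell$ points are independent and uniform. So for $|S|\le\ell$, the sum of $x_\alpha^S$ over all $\alpha$ does not depend on $\pi$. Hence neither do the functions
\[U_p(x)=G_p\sum_\alpha Q_p(\xi(x_\alpha)/p)\qquad\text{and}\qquad\Psi_p=\min\{1,e^{-U_p}\}\;.\]

\begin{lemma}\label{lem:hide}
For both densities $p$ and every fixed function $\phi$ with $|\phi|\le1$,
\[\E_\pi\bigl|\E_p[\phi\cdot(1-f_\pi-\Psi_p)]\bigr|\le N^{-D/10}\;.\]
\end{lemma}
\begin{proof}
Let $h=(1-g)w_p-1$. Then $|h|\le1$ and $|h|\le g+2G_p$. Proposition~\ref{prop:gap} gives $\E_p[g]\le\E_p[w_p-1]-\E_p[h]\le3G_p$, so $\E_p|h|\le5G_p$. Write $h_\alpha=h(x_\alpha)$ and $h_I=\prod_{\alpha\in I}h_\alpha$.

If all blocks are $p$-typical, then
\[1-f_\pi=\Psi_p\prod_\alpha(1+h_\alpha)\;.\]
Every subproduct of the factors $1+h_\alpha$ lies in $[0,\exp(N^\ell G_p)]\subseteq[0,2]$. By~(\ref{eq:typical}), we may replace the left-hand side by the right-hand side at a cost of at most $2N^\ell2^{-L^4}$. Let $J=\lfloor D/(10\ell)\rfloor\ge D/(20\ell)$, order the blocks, and expand
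\[\prod_\alpha(1+h_\alpha)=1+\sum_{1\le|I|<J}h_I+\sum_{|I|=J}h_I\prod_{\alpha>\max I}(1+h_\alpha)\;.\]
For $|I|\le J$, each block in $I$ shares at most $D/10$ variables with the other blocks in $I$.

For the last sum, reveal the blocks of $I$ one at a time. Conditioning on at most $D$ variables increases $\E_p|h|$ by a factor of at most $p^{-D}\le\Delta$. So the last sum has expected absolute value at most $2(N^\ell\cdot5G_p\Delta)^J\le\Delta^{-90J}\le N^{-D}$.

Now let $1\le|I|<J$ and pick $\alpha\in I$. Condition on the positions of the other blocks in $I$. This fixes the function $\Theta=\phi\,\Psi_p\,h_{I\setminus\{\alpha\}}$, which is bounded by $1$. For $S\subseteq[k]$, let $S_\alpha$ be the corresponding set of variables of the block $\alpha$. Then $\E_p[\Theta h_\alpha]=\sum_S\hat h(S)\hat\Theta(S_\alpha)$. By Proposition~\ref{prop:gap} and the Cauchy--Schwarz inequality,
\[|\E_p[\Theta h_\alpha]|\le2^{-L^2}+\Bigl(\sum_{|S|>D}\hat\Theta(S_\alpha)^2\Bigr)^{1/2}\;.\]
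The unshared variables of the block $\alpha$ have independent positions, each uniform among at least $N/2$ values. So for $|S|>D$, the set $S_\alpha$ takes no value with probability more than $(2/N)^{0.9|S|}$. By Parseval's identity, the sum in parentheses has expectation at most $\sum_{j>D}k^j(2/N)^{0.9j}\le N^{-D/2}$. Each $I$ therefore contributes at most $2N^{-D/4}$. There are at most $N^{\ell J}\le N^{D/10}$ such sets $I$. Adding up all contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\log n\rfloor$. We construct a random monotone DNF $f$ with at most $n$ variables and terms, together with fixed $[0,1]$-valued functions $\bar f_q$ and $\bar f_{1/2}$, such that
\begin{enumerate}
\item[(i)] $\E_f\bigl|\E_p[\phi\cdot(f-\bar f_p)]\bigr|\le\zeta$ for both $p$ and all $|\phi|\le1$, where $\log(1/\zeta)=\Omega(L\rho/\log^2L)$, and
\item[(ii)] $\E_{1/2}[\min\{\bar f_{1/2},1-\bar f_{1/2}\}]\ge1/4-o(1)$.
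\end{enumerate}

{\em Case $R\le L^{1/3}$.} Let $M=\lceil\ln2/(N^\ell G_{1/2}Q_{1/2}(1))\rceil\le\Delta^{101}$. Let $f$ be the OR of $M$ copies of $f_\pi$, on disjoint sets of variables and with independent permutations. Let $1-\bar f_p$ be the product of the $M$ corresponding copies of $\Psi_p$. Then $f$ has at most $\Delta^{4102}$ variables and terms.

Replace the factors $1-f_\pi$ of $1-f$ by $\Psi_p$ one at a time. In each step, average $\phi$ times the other factors over the other variables. The result is bounded by $1$ and independent of the permutations of the current copy, so Lemma~\ref{lem:hide} applies. We obtain the inequality in (i) with $\zeta=MN^{-D/10}$. This is small enough by~(\ref{eq:exponent}), since $\rho=O(L/R^2)$. If all blocks are $\frac12$-typical, then $1-\bar f_{1/2}=\exp(-\ln2+o(1))$. So the expectation in (ii) is $1/2-o(1)$.

{\em Case $R>L^{1/3}$.} Take $f$ and $\bar f_{1/2}$ from the first case with $R=2$. Multiply both by the majority of $2u+1$ new variables, and put $\bar f_q=0$. The number of terms remains below $\Delta^{10^4}\le n$, and (ii) holds. By~(\ref{eq:maj}), we have $\E_q[f]\le q^{u/5}$. So (i) holds with $\log(1/\zeta)=\Omega(\min\{RL,L^2/\log^2L\})$. This suffices, since $\rho=O(\min\{R,L\})$.

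Now consider an SQ algorithm of cost at most $\zeta^{-1/3}$, and fix its random bits. Answer each query $(p,\phi)$ by
\[\E_p\bigl[\phi(x,0)+\bar f_p(x)(\phi(x,1)-\phi(x,0))\bigr]\;.\]
The resulting queries and hypothesis $H$ do not depend on $f$. By (i) and Markov's inequality, all answers are valid for $f$ except with probability at most $2\zeta^{1/3}$. The error of $H$ is $\E_{1/2}[H+f\cdot(1-2H)]$. By (i), except with probability $100\zeta$, it is within $1/100$ of $\E_{1/2}[H+\bar f_{1/2}\cdot(1-2H)]$. By (ii), the latter is at least $1/4-o(1)$.

Thus, against an oracle that gives these answers whenever they are valid, the error exceeds $1/5$ with probability $1-o(1)$ over $f$ and the random bits. Some fixed target therefore defeats the algorithm.
\end{proof}

\section{Further Results and Open Problems}\label{sec:open}

\subsection{Small Error under Both Oracles}\label{sec:both}

The definition in~\cite{AM} requires the hypothesis to be accurate under the sparse distribution as well. Theorem~\ref{thm:lower} applies to this harder task unchanged. On the algorithmic side, we obtain a square root in place of the cube root.

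\begin{corollary}
Let $L$ be as in Theorem~\ref{thm:upper}, $R=\lceil\sqrt L\,\rceil+1$, and $q=2^{-R}$. From the two oracles, a hypothesis with error at most $\eps$ under both $\mu_{1/2}$ and $\mu_q$ can be found with confidence $1-\delta$ in time $2^{O(L^{3/2})}\log(2/\delta)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives error $\eps/2$ under $\mu_{1/2}$ within this time. Under $\mu_q$, the terms of size more than $L/R$ have total probability at most $\eps/4$. So exhaustive search under $\mu_q$, restricted to sets of size at most $L/R$ and with tolerance $2^{-O(L^{3/2})}$, gives error $\eps/2$ under $\mu_q$. Use the first hypothesis if $|x|>3n/8$, and the second otherwise. Under either distribution, the wrong one is used with probability at most $e^{-n/32}$. If this exceeds $\eps/2$, then $n=O(L)$, and we can read the whole truth table from uniform examples instead.
\end{proof}

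\subsection{Open Problems}

Our lower bound treats two oracles. It does not rule out that a growing number of densities brings the exponent below $(\log n)^{1/3}$, or even yields polynomial time. The polynomial in Lemma~\ref{lem:profile} is a good approximation only near one density, so a whole interval of densities would need a new construction.

It also remains to close the gap of a power of $\log\log n$ in the exponent, and to decide whether the trade-off of Theorem~\ref{thm:lower} holds for all algorithms under a standard hardness assumption. Finally, our algorithm relies on uniform examples to recognize short implicants. We do not know whether the sparse oracle alone suffices for the same running time.

\end{document}
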